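# The Sample Complexity of Economic Capital under Simple Random Sampling, for Diversified Portfolios of Independent Obligors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The economic capital (EC) of a portfolio is the excess of its $p$-quantile loss over its mean loss. When $1-p=e^{-L}$, the usual estimator based on simple random sampling needs a number of runs exponential in $L$. We show that for diversified portfolios of independent obligors, polynomially many of the same runs suffice, and we find the optimal degree. Suppose that the loss is a sum of independent $[0,1]$-valued variables of unknown number and distributions, that only the total loss is observed, and that the exponential twist reaching the quantile is at most a known constant $\theta$. For each fixed relative precision $\varepsilon$ outside a sequence of thresholds, the minimax number of runs is $\Theta(L^j)$ for an integer $j$ determined by a moment problem, with $j\sim\ln(1/\varepsilon)/\ln\coth(\theta/4)$ as $\varepsilon\to0$. Under the same assumptions, recovering all tail probabilities between the mean and the quantile within a large constant factor takes $\exp[(1+o(1))(\ln L)^2/\ln\coth(\theta/4)]$ runs. The polynomial upper bound extends to light-tailed i.i.d. sums and to dependent losses, under a zero-freeness and growth condition on the moment generating function. It fails for the one-factor Gaussian copula, where every estimator needs exponentially many runs in the worst case.

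*Key words:* economic capital, value-at-risk, rare-event simulation, cumulants, minimax estimation.

## 1. Introduction

A lender holds capital against losses beyond those it expects. If $Y$ is the portfolio loss, $\mu$ its mean, and $\xi$ its $p$-quantile, the *economic capital* (EC) is $\eta=\xi-\mu$. The level $p$ is close to 1, and we write $1-p=e^{-L}$.

Li et al. (2024) compare Monte Carlo estimators of $\eta$ when $Y$ is a sum of $m$ independent and identically distributed (i.i.d.) light-tailed losses and $L=\beta m$, a regime due to Glynn (1996). They prove two negative results. *Simple random sampling* (SRS) has exponentially growing relative error because it misses the quantile. *Importance sampling* (IS) aimed at the quantile has the same defect because it misses the mean. They recommend estimating the two components from separate samples, which makes the relative error vanish.

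These negative results concern particular estimators. They leave open whether the *data* from one sampling distribution are too poor to determine the EC. The question matters whenever a change of measure is unavailable, as with a closed simulation engine or with records of aggregate losses. One might expect the data to be inadequate, since a sample of polynomial size almost never contains a loss near $\xi$.

We show that they are adequate, and for independent obligors we determine how many runs are needed. The estimator sees only total losses. It knows a bound on the individual losses and a bound $\theta$ on the twisting parameter that IS would have used, and nothing else about the portfolio. Table 1 lists the results.

**Table 1. Worst-case number of SRS outputs needed by the best estimator as $L\to\infty$. Here $\rho=\tanh(\theta/4)$, the thresholds $\varepsilon_k$ have order $\rho^k/k$, and $k_\varepsilon\sim\ln(1/\varepsilon)/\ln(1/\rho)$.**

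| Model | Target | Number of outputs |
|---|---|---|
| Independent obligors (Assumption 1) | EC, fixed precision $\varepsilon\in(\varepsilon_k,\varepsilon_{k-1})$ | $\Theta(L^{k-2})$ |
| Same | EC, any precision $C/L\le\varepsilon\le1/2$ | $(L/k_\varepsilon)^{k_\varepsilon+O(1)}$ |
| Same | Tail on $[\mu,\xi]$, within a large constant factor | $\exp\big[(1+o(1))\frac{(\ln L)^2}{\ln(1/\rho)}\big]$ |
| Zero-free models (Assumption 2) | EC, fixed precision $\varepsilon\le1/2$ | at most $L^{O(\ln(1/\varepsilon))}$ |
| One-factor Gaussian copula, loadings $0$ or $a$ | EC, precision $1/2$ | at least $e^{(a^2-o(1))L}$ |

The main contribution is the first two rows, whose lower bounds hold for all estimators. The minimax error falls in steps: it improves when the sample size passes an integer power of $L$, at which point one more cumulant becomes measurable. The fourth row covers the model of Li et al. (2024), for which we also show that twisted outputs alone suffice.

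Earlier work on estimating large deviations from data mostly takes one of two forms. Duffy and Metcalfe (2005) and Huang et al. (2024) assume that individual summands are observed. Rohwer et al. (2015) and Chatterjee and Diaconis (2018) analyze empirical averages of exponentials or likelihood ratios, which need exponentially many observations when applied to totals. Separately, Daskalakis et al. (2015) and Diakonikolas et al. (2016) learn Bernoulli sums from totals, but in total variation, which says little about probabilities of size $e^{-L}$. We know of no earlier minimax bounds for the present problem.

Several of our tools are borrowed. Predicting tails from cumulants goes back to Cornish and Fisher (1938). Physicists use it to infer large deviations (Brandner et al. 2017) and have observed that higher cumulants cost higher powers of the system size (de Forcrand 2009). Continuation through a zero-free region underlies the algorithms of Barvinok (2016), and conformal re-expansion is a classical device (see Costin and Dunne 2022). Our lower bounds use moment matching, as in Cai and Low (2011), and a Krawtchouk expansion, as in Roos (2001). Diakonikolas et al. (2016) used Bernoulli parameters at Chebyshev nodes in a lower bound for parameter estimation. Sample-size exponents set by the first unmatched moment also occur in Duval (2014) and Bandeira et al. (2020).

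Section 2 sets up the problem, and Section 3 constructs the estimator. Section 4 gives the sharp results, Section 5 treats other loss models, and Section 6 concludes. All proofs are in the appendices.

## 2. Mathematical Framework

Let $Y$ have distribution function $F$, mean $\mu$, and variance $\sigma^2>0$, and let $\xi=\inf\{y:F(y)\ge p\}$. Define the centered *cumulant generating function* (CGF) and its associated rate by
$$K(z)=\ln E[e^{z(Y-\mu)}],\qquad I(t)=tK'(t)-K(t)=\int_0^t sK''(s)\,ds. \tag{1}$$
The root $\theta_\star>0$ of $I(\theta_\star)=L$ is the twisting parameter of Glynn (1996). Fix $\theta>0$, and for $\ell>0$ put
$$\psi(\ell)=\min_{0<t\le\theta}\frac{K(t)+\ell}{t}. \tag{2}$$
If $I(t)=\ell$ for some $t\in(0,\theta]$, the minimum is attained there and $\psi(\ell)=K'(t)$. The function $\psi$ is increasing, and $\psi(\ell)/\ell$ is nonincreasing because $K\ge0$ on the real axis.

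**Assumption 1.** *The loss $Y$ is a finite sum of independent random variables with values in $[0,1]$, and $I(\theta)\ge L$; that is, $\theta_\star\le\theta$.*

The twist bound is a diversification condition. By (5) below, it forces $\sigma^2$ to be at least of order $L$, and it holds with $\theta=1$ whenever $\sigma^2\ge4L$. Some condition of this kind is needed: one obligor with default probability $2e^{-L}$ cannot be told from a riskless one without order $e^L$ runs.

The data are i.i.d. copies $Y_1,\dots,Y_n$ of $Y$, with average $\bar Y$. An estimator $\widehat\eta$ has *precision* $\varepsilon$ if $P(|\widehat\eta-\eta|\le\varepsilon\eta)\ge0.9$. Let $n^*(L,\varepsilon)$ be the least $n\ge1$ for which a single estimator has precision $\varepsilon$ for every portfolio satisfying Assumption 1.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\theta$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$. A *fair obligor* has a Bernoulli$(1/2)$ loss.

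## 3. Cumulant Extrapolation

### 3.1. A Representation for Independent Obligors

The function $\phi(z)=\tanh(z/4)$ maps the strip $|\operatorname{Im}z|<\pi$ conformally onto the unit disc. Set $\rho=\phi(\theta)$ and $h=2\phi/(1-\phi^2)$, and let $T_j$ be the $j$th Chebyshev polynomial. Appendix A derives the following from a theorem of Robertson (1935).

**Theorem 1.** *Let $Y$ be a sum of independent $[0,1]$-valued variables. Then $K$ is analytic in the strip, and there is a measure $V$ on $[0,1]$ of mass $\sigma^2$ such that*
$$K'(z)=\int\frac{e^z-1}{1+q(e^z-1)}\,V(dq). \tag{3}$$
*Moreover, with $g_0=2\sigma^2$, $g_j=4\int T_j(1-2q)\,V(dq)$ for $j\ge1$, and $v=4\sigma^2$,*
$$K'(z)=h(z)\sum_{j\ge0}g_j\,\phi(z)^j,\qquad |g_j|\le v. \tag{4}$$

A Bernoulli$(q)$ obligor contributes an atom of mass $q(1-q)$ at $q$. Thus, whatever its exposures and recoveries, an independent portfolio has a CGF of the same form as that of a Bernoulli portfolio. Differentiating (3) gives
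$$e^{-t}\sigma^2\le K''(t)\le e^{t}\sigma^2,\qquad t\ge0. \tag{5}$$

### 3.2. The Estimator

Let $\widetilde K(z)=\ln[n^{-1}\sum_ie^{z(Y_i-\bar Y)}]$, and define $\widehat g_j$ by expanding $\widetilde K'=h\sum_j\widehat g_j\phi^j$ near $z=0$. Then $\widehat g_j$ is a fixed linear combination of the sample cumulants of orders $2,\dots,j+2$, and $\widehat\sigma^2=\widehat g_0/2$ is the sample variance. For an integer $k\ge2$, set
$$\widehat K(t)=\int_0^th(s)\sum_{j=0}^{k-2}\widehat g_j\,\phi(s)^j\,ds. \tag{6}$$
With $L_0=L-\frac12\ln L$ and $\widehat\theta=\min\{\theta,\,2\sqrt{e^\theta L}/\widehat\sigma\}$, our EC estimator is
$$\widehat\eta_{k,n}=\min_{0<t\le\widehat\theta}\frac{\widehat K(t)+L_0}{t}. \tag{7}$$
It requires only the first $k$ sample moments and a one-dimensional minimization.

## 4. Asymptotic Analysis of the Independent Sum

### 4.1. Estimating EC

The next result, proved in Appendix C, bounds the error of (7) and shows that no estimator does substantially better.

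**Theorem 2.** *There are $c,C>0$ such that (i) and (ii) hold for all $L$ and all integers $k\ge2$ with $L\rho^k\ge Ck$.*

*(i) If $n\ge C^k(L/k)^{k-2}$, then $\widehat\eta_{k,n}$ has precision $C\rho^k/k$ under Assumption 1.*

*(ii) An estimator that has precision $c\rho^k/k$ for all portfolios satisfying Assumption 1 needs $n\ge c^k(L/k)^{k-2}$. This remains true for Bernoulli portfolios with $\Theta(L)$ obligors.*

*(iii) Let $k_\varepsilon$ be the least $k\ge2$ with $\rho^k/k\le\varepsilon$. For a constant $C'$ depending only on $\theta$, uniformly over $C'/L\le\varepsilon\le1/2$,*
$$n^*(L,\varepsilon)=(L/k_\varepsilon)^{k_\varepsilon+O(1)}.$$

The bounds do not involve the number of obligors. To see where the power of $L$ comes from, take $\sigma^2\asymp L$ and fix $k$. The $k$th cumulant is at most of order $L$, while its sampling error is of order $L^{k/2}/\sqrt n$. It therefore becomes informative when $n$ reaches order $L^{k-2}$.

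### 4.2. The Exact Exponent

For fixed $\varepsilon$, the $O(1)$ in Theorem 2(iii) can be removed. For any finite measure $V$ on $[0,1]$, define $K_V$ by (3) and $K_V(0)=0$, and define $I_V$ as in (1). Let
$$\mathcal V=\{V:I_V(\theta)\ge1\},\qquad \Psi(V)=\min_{0<t\le\theta}\frac{K_V(t)+1}{t}.$$
For $x,y>0$ write $\operatorname{gap}(x,y)=|x-y|/(x+y)$. For $k\ge2$, define
$$\varepsilon_k=\sup\Big\{\operatorname{gap}\big(\Psi(V_0),\Psi(V_1)\big):V_0,V_1\in\mathcal V,\ \int q^jdV_0=\int q^jdV_1\text{ for }0\le j\le k-2\Big\}. \tag{8}$$
This nonincreasing sequence depends only on $\theta$. Appendix D proves the following.

**Theorem 3.** *Fix $\theta>0$, $k\ge2$, and $\varepsilon>0$, and let $L\to\infty$.*

*(i) If $\varepsilon>\varepsilon_k$, then $n^*(L,\varepsilon)=O(L^{k-2})$.*

*(ii) If $\varepsilon<\varepsilon_k$, then $n^*(L,\varepsilon)=\Omega(L^{k-1})$.*

*Hence $n^*(L,\varepsilon)=\Theta(L^{k-2})$ when $k\ge3$ and $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$. Furthermore, $\varepsilon_k\asymp\rho^k/k$ for all $k\ge2$.*

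For example, $L^{2.9}$ runs give the same limiting worst-case precision as $L^{2.1}$ runs, namely $\varepsilon_4$. When $\varepsilon$ equals a threshold, the theorem only brackets the order of $n^*$.

### 4.3. Estimating Tail Probabilities

Letting $k$ grow like $\ln L$ recovers the rare-event probabilities themselves; see Appendix E.

**Theorem 4.** *Fix $A\ge C$. Let $n^\dagger(L)$ be the least $n$ for which some estimator is, with probability at least $0.9$ for every portfolio satisfying Assumption 1, within a factor $A$ of $P(Y>y)$ simultaneously for all $y\in[\mu,\xi]$. Then, as $L\to\infty$,*
$$\ln n^\dagger(L)\sim\frac{(\ln L)^2}{\ln(1/\rho)}.$$

This sample size is $(1-p)^{-o(1)}$, a growth rate usually sought through a change of measure.

## 5. Unbounded Losses and Dependent Obligors

### 5.1. Zero-Free Models

A polynomial upper bound needs little more than an expansion like (4), and such an expansion does not require independence.

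**Assumption 2.** *The level is $L=\beta m$, and $I(\theta)\ge L$. There is a bounded, simply connected domain $\mathcal D\supset[0,\theta]$, symmetric about the real axis, on which $E|e^{zY}|<\infty$ and $0<|Ee^{z(Y-\mu)}|\le e^{Am}$. The quantities $\beta,\theta,A>0$ and $\mathcal D$ are known and do not vary with $m$.*

In this subsection, $\phi$ is the conformal map of $\mathcal D$ onto the unit disc with $\phi(0)=0$ and $\phi'(0)>0$. Appendix F proves the following.

**Theorem 5.** *(i) Suppose Assumption 2 holds, and fix $\bar\rho\in(\phi(\theta),1)$. There is a constant $C$, depending only on $\beta,\theta,A,\mathcal D,\bar\rho$, such that for each fixed $k\ge2$, precision $C\bar\rho^{\,k}$ is attained from $O(m^{k-2})$ SRS outputs as $m\to\infty$.*

*(ii) Let $Y$ be a sum of $m$ i.i.d. variables with a fixed distribution, and let $L=\beta m$. Suppose that $\theta_\star$ exists and that the summands' moment generating function is finite near $0$ and near $\theta_\star$. Then Assumption 2 holds for $\theta=\theta_\star$ and some $\mathcal D$ and $A$. Given these, the conclusion of (i) also holds when all outputs are drawn under the twist $\theta_\star$.*

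Part (ii) covers the i.i.d. model of Li et al. (2024). Each of the two sampling schemes for which they find exponential relative error thus admits an estimator of polynomial cost at fixed precision.

For a dependent example, consider default contagion on a network. Let $s\in\{-1,1\}^m$ have probability proportional to $\exp(\sum_{i<j}J_{ij}s_is_j-\sum_jb_js_j)$, where $J_{ij}\ge0$ and $b_j\ge b>0$. Let $Y=\sum_jc_j(1+s_j)/2$ with $c_j\in[0,1]$. By the theorem of Lee and Yang (1952), the normalizing sum is nonzero whenever all $b_j$ have positive real part. Hence $Ee^{zY}\ne0$ for $\operatorname{Re}z<2b$. Assumption 2 therefore holds on any network, provided that $\theta<2b$ and $I(\theta)\ge\beta m$.

### 5.2. Portfolio Credit Risk Model

A systematic factor changes the answer. In the one-factor Gaussian copula, obligor $j$ defaults when $a_jZ+(1-a_j^2)^{1/2}\epsilon_j>w_j$, where $Z$ and the $\epsilon_j$ are independent standard normals. Appendix G proves the following.

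**Theorem 6.** *Fix $a\in(0,1)$. Consider one-factor portfolios with unit losses given default, at most $CL$ obligors, loadings in $\{0,a\}$, arbitrary thresholds, and $I(\theta)\ge L$. An estimator that uses only SRS total losses and has precision $1/2$ on this class needs $n\ge e^{(a^2-o(1))L}$.*

The sample quantile is exponentially costly for both independent sums and factor models. Only in the factor model is that cost forced by the data.

## 6. Concluding Remarks

For independent bounded losses with bounded twist, ordinary fluctuations determine the EC at exponentially rare levels. Each further power of $L$ in the sample size reveals one more cumulant, and no other feature of the sample improves the limiting worst-case precision.

The results have limits. When twisting is available, the two-sample method of Li et al. (2024) remains far cheaper at high precision. We have not optimized constants or run experiments, and we make no claim about performance at $p=0.999$. Our sharp lower bounds use heterogeneous portfolios, so the best degree for i.i.d. summands may be smaller. We also have not shown that Theorem 5 is sharp for a general domain.

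## References

Bahadur RR, Ranga Rao R (1960) On deviations of the sample mean. *Annals of Mathematical Statistics* 31:1015–1027.

Bandeira AS, Niles-Weed J, Rigollet P (2020) Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning* 2:25–75.

Barvinok A (2016) *Combinatorics and Complexity of Partition Functions* (Springer).

Brandner K, Maisi VF, Pekola JP, Garrahan JP, Flindt C (2017) Experimental determination of dynamical Lee-Yang zeros. *Physical Review Letters* 118:180601.

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39:1012–1041.

Chatterjee S, Diaconis P (2018) The sample size required in importance sampling. *Annals of Applied Probability* 28:1099–1135.

Cornish EA, Fisher RA (1938) Moments and cumulants in the specification of distributions. *Revue de l'Institut International de Statistique* 5:307–320.

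Costin O, Dunne GV (2022) Uniformization and constructive analytic continuation of Taylor series. *Communications in Mathematical Physics* 392:863–906.

Daskalakis C, Diakonikolas I, Servedio RA (2015) Learning Poisson binomial distributions. *Algorithmica* 72:316–357.

de Forcrand P (2009) Simulating QCD at finite density. *Proceedings of Science* LAT2009:010.

Diakonikolas I, Kane DM, Stewart A (2016) Properly learning Poisson binomial distributions in almost polynomial time. *Conference on Learning Theory*; arXiv:1511.04066.

Duffy K, Metcalfe AP (2005) The large deviations of estimating rate functions. *Journal of Applied Probability* 42:267–274.

Duval C (2014) When is it no longer possible to estimate a compound Poisson process? *Electronic Journal of Statistics* 8:274–301.

Glynn PW (1996) Importance sampling for Monte Carlo estimation of quantiles. *Proceedings of the 2nd St. Petersburg Workshop on Simulation*, 180–185.

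Huang Z, Lam H, Liu Z (2024) Propagation of input tail uncertainty in rare-event estimation: A light versus heavy tail dichotomy. arXiv:2401.00172.

Lee TD, Yang CN (1952) Statistical theory of equations of state and phase transitions. II. Lattice gas and Ising model. *Physical Review* 87:410–419.

Li Y, Kaplan ZT, Nakayama MK (2024) Monte Carlo methods for economic capital. *INFORMS Journal on Computing*, doi:10.1287/ijoc.2021.0261.

Robertson MS (1935) On the coefficients of a typically-real function. *Bulletin of the American Mathematical Society* 41:565–572.

Rohwer CM, Angeletti F, Touchette H (2015) Convergence of large-deviation estimators. *Physical Review E* 92:052104.

Roos B (2001) Binomial approximation to the Poisson binomial distribution: The Krawtchouk expansion. *Theory of Probability and Its Applications* 45:258–272.

Shevtsova IG (2010) An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics* 82:862–864.

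# Appendices

## A: Proof of Theorem 1

Let $X\in[0,1]$ be one summand and $M(z)=Ee^{zX}$. For $z=t+is$ with $|s|<\pi$,
$$\operatorname{Re}[e^{-is/2}M(z)]=E[e^{tX}\cos(s(X-\tfrac12))]>0,$$
so $M$ has no zero in the strip. If $X'$ is an independent copy of $X$, then
$$\operatorname{Im}\frac{M'(z)}{M(z)}=\frac{E[(X-X')e^{t(X+X')}\sin(s(X-X'))]}{2|M(z)|^2},$$
which is nonnegative for $s\ge0$ and nonpositive for $s\le0$.

Summing over obligors shows that $f=K'\circ\phi^{-1}$ is analytic in the unit disc, is real on $(-1,1)$, and satisfies $\operatorname{Im}f(w)\operatorname{Im}w\ge0$. Also $f(0)=0$ and $f'(0)=4\sigma^2>0$. Robertson's theorem states that every such function has the form
$$f(w)=f'(0)\int_{-1}^1\frac{w}{1-2xw+w^2}\,\nu(dx)$$
for a probability measure $\nu$. Put $x=1-2q$, and let $V$ be the image of $\sigma^2\nu$. Since $\phi=(e^{z/2}-1)/(e^{z/2}+1)$, we have
$$1+q(e^z-1)=\Big(\frac{1+e^{z/2}}2\Big)^2(1-2x\phi+\phi^2),\qquad e^z-1=(1+e^{z/2})^2\phi. \tag{9}$$
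This gives (3). The identity $(1-w^2)/(1-2xw+w^2)=1+2\sum_{j\ge1}T_j(x)w^j$ then gives (4). $\square$

## B: Three Lemmas

The first lemma is a uniform version of the estimate of Bahadur and Ranga Rao (1960).

**Lemma 1.** *Under Assumption 1 with $L\ge C$, we have $\sigma^2\ge cL$, $\theta_\star^2\sigma^2\le2e^\theta L$, and $\psi(L_0)\asymp\sigma\sqrt L$. Moreover,*
$$P(Y-\mu>K'(t))\asymp\frac{e^{-I(t)}}{\sqrt{1+I(t)}}\quad(0\le t\le\theta_\star),\qquad\Big|\frac{\eta}{\psi(L_0)}-1\Big|\le\frac CL. \tag{10}$$

*Proof.* By (5), $K'(t)\asymp t\sigma^2$ and $e^{-\theta}\le2I(t)/(t^2\sigma^2)\le e^\theta$ on $(0,\theta]$. The first three claims follow.

Let $W=Y-\mu-K'(t)$ and $s^2=K''(t)$, and let $P_t$ be the law twisted by $t$. Then
$$P(W>0)=e^{-I(t)}E_t[e^{-tW};W>0].$$
Under $P_t$ the summands are independent and lie in $[0,1]$, so their third absolute central moments total at most $s^2$. The Berry–Esseen inequality, whose constant is below 1 (Shevtsova 2010), gives
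$$\big|P_t(0<W\le y)-[\Phi(y/s)-\tfrac12]\big|\le2/s,$$
where $\Phi$ is the standard normal distribution function. Therefore
$$E_t[e^{-tW};W>0]=\int_0^\infty te^{-ty}P_t(0<W\le y)\,dy\le\frac{1+2\theta}{ts}.$$

For a lower bound, suppose $ts\ge10(1+\theta)$ and take $y=10(1+\theta)/t$, so that $10\le y\le s$. Then $P_t(0<W\le y)\ge y/(3s)-2/s\ge y/(8s)$, and the expectation is at least $c/(ts)$. As $(ts)^2\asymp I(t)$, the tail estimate holds once $I(t)\ge C_1$, for a constant $C_1$. For smaller $t$, the probability lies between its value at $I(t)=C_1$ and 1.

Finally, choose $t_\pm$ with $I(t_\pm)=L_0\pm C_2$, where $C_2$ is a large constant. For large $L$ these lie in $(0,\theta_\star]$, and the tail probability at $K'(t_+)$ is below $e^{-L}$ while that at $K'(t_-)$ is above it. Thus $\psi(L_0-C_2)\le\eta\le\psi(L_0+C_2)$. The monotonicity of $\psi(\ell)/\ell$ completes the proof. $\square$

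In the second lemma, $\phi$ is the conformal map onto the unit disc of any symmetric, simply connected domain containing $[0,\theta]$, normalized by $\phi(0)=0<\phi'(0)$. We define $\rho$, $h$, and $\widehat K$ from this $\phi$ as in Section 3, and constants may depend on the domain.

**Lemma 2.** *Suppose that the CGF of $Y$ is finite and analytic on the domain and satisfies (4) for some $v$. If $2\le k\le v/C$ and $n\ge C^k$, then with probability at least $0.9$,*
$$|\bar Y-\mu|\le C^k\sqrt{v/n},\qquad|\widehat g_j-g_j|\le C^kv\,(v/k)^{j/2}/\sqrt n\quad(0\le j\le k-2). \tag{11}$$
*On this event, for $0\le t\le\theta$ and $S(t)=C^k(1+vt^2/k)^{k/2-1}/\sqrt n$,*
$$|\widehat K'(t)-K'(t)|\le Cv\phi(t)^k+vtS(t),\qquad|\widehat K(t)-K(t)|\le vt^2\Big[\frac{C\rho^k}k+S(t)\Big]. \tag{12}$$

*Proof.* By (4), $|K(z)|\le Cv|z|^2$ on a fixed disc $|z|\le r_0$ inside the domain. Let $r=\sqrt{k/v}$, so that $8r\le r_0$, and define
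$$\Delta(z)=e^{-K(z)}\,\frac1n\sum_ie^{z(Y_i-\mu)}-1.$$
On $|z|=4r$, we have
$$E|\Delta(z)|^2\le n^{-1}\exp[K(2\operatorname{Re}z)-2\operatorname{Re}K(z)]\le C^k/n.$$
By Cauchy's formula, $\sup_{|z|\le2r}|\Delta|$ is at most twice the average of $|\Delta|$ over this circle. By Markov's inequality, the supremum is at most $\delta=C_1^k/\sqrt n$ with probability at least $0.9$. The hypothesis on $n$ makes $\delta\le1/2$.

On this event, $\Gamma=\ln(1+\Delta)$ is analytic and bounded by $2\delta$ on $|z|\le2r$. Hence $|\Gamma'|\le2\delta/r$ on $|z|\le r$. Since $\Gamma'(0)=\bar Y-\mu$, the first bound in (11) follows. Next,
$$\sum_j(\widehat g_j-g_j)\phi^j=\frac{\widetilde K'-K'}h=\frac{\Gamma'-\Gamma'(0)}h,$$
which is bounded by $C\delta/r^2$ on $|z|\le r$ by the maximum principle. The image of this disc under $\phi$ contains a disc of radius $cr$ about 0. Cauchy's estimate gives $|\widehat g_j-g_j|\le C\delta r^{-2}(cr)^{-j}$, which proves (11).

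On $[0,\theta]$ we have $\phi(t)\le\rho$, $h(t)\le C\phi(t)\le Ct$, and $\phi'(t)\ge c$. The terms $j\ge k-1$ of (4) contribute at most $Cv\phi(t)^k$. By (11), the errors in the other terms contribute at most $vtS(t)$. To integrate this bound, note that $S$ is nondecreasing and
$$\int_0^t\phi(s)^k\,ds\le\frac{C\phi(t)^{k+1}}{k+1}\le\frac{Ct^2\rho^k}k.\qquad\square$$

If two portfolios have $\operatorname{gap}(\eta_0,\eta_1)>\varepsilon$, the intervals $[(1-\varepsilon)\eta_i,(1+\varepsilon)\eta_i]$ are disjoint. An estimator of precision $\varepsilon$ then identifies the portfolio with probability at least $0.9$ under each. The third lemma bounds the sample size that this requires.

**Lemma 3.** *Let $U_0,U_1$ take values in $\{0,\dots,d\}$, with $P(U_0=y)+P(U_1=y)\ge\gamma2^{-d}\binom dy$ for all $y$. Write*
$$Eu^{U_1}-Eu^{U_0}=\sum_{j=0}^d\lambda_j\Big(\frac{u-1}2\Big)^j\Big(\frac{u+1}2\Big)^{d-j}.$$
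*Let $F_i$ be the law of the sum of $N$ fair obligors and $B$ copies of $U_i$, all independent. Identifying $i$ with probability at least $0.9$ under each $F_i$ requires*
$$n\ge\frac{\gamma}{2B^2}\bigg[\sum_j\lambda_j^2\Big/\binom{N+d}j\bigg]^{-1}.$$

*Proof.* For mass functions $f_0,f_1$, define the Hellinger distance by $H^2=\sum_y(\sqrt{f_0(y)}-\sqrt{f_1(y)})^2$. First take $B=1$, with $f_i$ the mass function of $F_i$.

Let $\zeta_1,\dots,\zeta_{N+d}$ be independent fair signs. Let $J$ count the positive ones, and let $b$ be its mass function. By convolution, $f_0+f_1\ge\gamma b$. Put $e_j(J)=E[\zeta_1\cdots\zeta_j\mid J]$. Because
$$E[\zeta_1\cdots\zeta_ju^J]=\Big(\frac{u-1}2\Big)^j\Big(\frac{u+1}2\Big)^{N+d-j},$$
we have $f_1-f_0=b\sum_j\lambda_je_j$. By symmetry, $e_j(J)$ is the average of all $\binom{N+d}j$ products of $j$ distinct signs, and these products are orthonormal. Hence
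$$H^2\le\sum_y\frac{(f_1-f_0)^2}{f_0+f_1}\le\frac1\gamma\sum_j\lambda_j^2\Big/\binom{N+d}j.$$

For general $B$, replace the copies one at a time. Adding a common independent variable cannot increase $H$, so the triangle inequality multiplies the bound on $H$ by $B$. Finally, identification forces the laws of the two samples to be at total variation distance at least $0.8$. That distance is at most $\sqrt n\,H(F_0,F_1)$. $\square$

## C: Proof of Theorem 2

The hypothesis $L\rho^k\ge Ck$ implies that $L$ and $L/k$ are large and that $k\le\ln L/\ln(1/\rho)$.

**Part (i).** Apply Lemma 2 with $v=4\sigma^2\ge cL$. By (11) with $j=0$, we have $\sigma^2/2\le\widehat\sigma^2\le2\sigma^2$. Lemma 1 then gives $\theta_\star\le\widehat\theta$, and the definition of $\widehat\theta$ gives $v\widehat\theta^{\,2}\le CL$. In particular, the minimum defining $\psi(L_0)$ is attained in $(0,\widehat\theta\,]$. By (12),
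$$|\widehat\eta_{k,n}-\psi(L_0)|\le\sup_{0<t\le\widehat\theta}\frac{|\widehat K(t)-K(t)|}t\le C\sigma\sqrt L\,\Big[\frac{\rho^k}k+\frac{C^k(L/k)^{k/2-1}}{\sqrt n}\Big].$$
For a large enough constant in the sample size, the second term in brackets is at most the first. Lemma 1 and the inequality $1/L\le\rho^k/k$ finish the proof.

**Part (ii).** *Step 1: two blocks.* Let $\alpha_0=\pi/2$ and $\alpha_1=\pi$. Let $U_i$ be a sum of $k$ independent Bernoulli variables with parameters
$$\sin^2\frac{\alpha_i+2\pi l}{2k},\qquad l=0,\dots,k-1.$$
Combine (9) with the identity
$$\prod_{l=0}^{k-1}\Big(1-2w\cos\frac{\alpha+2\pi l}k+w^2\Big)=1-2w^k\cos\alpha+w^{2k}.$$
With $u=e^t$ and $\phi=\phi(t)$, this gives
$$Eu^{U_0}=\Big(\frac{1+\sqrt u}2\Big)^{2k}(1+\phi^{2k}),\qquad Eu^{U_1}=\Big(\frac{1+\sqrt u}2\Big)^{2k}(1+\phi^k)^2. \tag{13}$$
The difference is $2^{1-k}[(u-1)/2]^k$, so the blocks have the same mean. Also $P(U_0=y)=2\cdot4^{-k}\binom{2k}{2y}\ge2\cdot4^{-k}\binom ky$. Thus Lemma 3 applies with $d=k$, $\gamma=\lambda_k=2^{1-k}$, and all other $\lambda_j=0$.

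*Step 2: two portfolios.* Form $F_0,F_1$ as in Lemma 3 with $B=\lfloor4L/(\theta^2k)\rfloor\asymp L/k$. Let $N$ be the least integer for which both satisfy $I_i(\theta)\ge L$.

Every twisted Bernoulli variance is at most $1/4$, so each obligor contributes at most $\theta^2/8$ to $I(\theta)$. The blocks therefore contribute at most $L/2$. Each fair obligor contributes a fixed positive amount. It follows that $N\asymp L$, $\sigma_i^2\asymp L$, and $\min_iI_i(\theta)\le L+\theta^2/8$. By Lemma 3, identification requires
$$n\ge B^{-2}\binom{N+k}k\ge B^{-2}(N/k)^k\ge c^k(L/k)^{k-2}. \tag{14}$$

*Step 3: separation.* By (13),
$$D(t):=K_1(t)-K_0(t)=B\ln\Big(1+\frac{2\phi(t)^k}{1+\phi(t)^{2k}}\Big)\ge\frac B2\,\phi(t)^k.$$
Moreover, $|I_1(\theta)-I_0(\theta)|\le\theta|D'(\theta)|+D(\theta)\le CBk\rho^k\le CL/k$. As $\ln L\le CL/k$, we obtain $I_1(\theta)-L_0\le CL/k$.

Let $t_1$ solve $I_1(t_1)=L_0$. Since $I_1'(t)\asymp tL$, we have $t_1\ge c$ and $\theta-t_1\le C/k$. The function $\ln\phi$ is Lipschitz on $[c,\theta]$, so $\phi(t_1)^k\ge c\rho^k$. Using $t_1$ as a trial point in (2) for $F_0$ yields
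$$\psi_1(L_0)-\psi_0(L_0)\ge D(t_1)/t_1\ge cL\rho^k/k. \tag{15}$$
By Lemma 1, $\eta_i\asymp L$ and $|\eta_i-\psi_i(L_0)|\le C$. The hypothesis $L\rho^k\ge Ck$ now gives $\operatorname{gap}(\eta_0,\eta_1)>c\rho^k/k$, and (14) applies.

**Part (iii).** Apply (i) with $k=k_\varepsilon+j_0$ and (ii) with $k=k_\varepsilon-j_0$, where $j_0$ is a large constant integer. If the latter index is below 2, use $n^*\ge1$ instead. In both applications $\rho^k/k\ge c\varepsilon$, so the hypothesis holds when $\varepsilon\ge C'/L$. Since $k_\varepsilon=O(\ln L)$, the factors $C^k$ and $c^k$ are $(L/k_\varepsilon)^{O(1)}$. $\square$

## D: Proof of Theorem 3

For a portfolio $F$, let $V_F$ be its measure in Theorem 1 divided by $L$. The twist bound says that $V_F\in\mathcal V$, and $\psi(L)=L\Psi(V_F)$. By Lemma 1,
$$\eta=(1+o(1))\,L\,\Psi(V_F) \tag{16}$$
uniformly over these portfolios.

The ratio $K_V(t)/t$ is the $V$-integral of a function that is jointly continuous on $[0,\theta]\times[0,1]$. Hence $\Psi$ is weakly continuous, as is $V\mapsto I_V(\theta)$. Also $\Psi\ge1/\theta$.

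**Part (i).** Fix $\varepsilon'\in(\varepsilon_k,\varepsilon)$, and let $|V|$ denote total mass. The bounds (5) hold for $K_V$ with $|V|$ in place of $\sigma^2$. They show that the minimizer in $\Psi(V)$ is $O(|V|^{-1/2})$, and then that $\sqrt{2|V|}/\Psi(V)\to1$ uniformly as $|V|\to\infty$. Choose $R$ so that this ratio is within $\varepsilon'$ of 1 whenever $|V|\ge R$.

The set $\mathcal V_R=\{V\in\mathcal V:|V|\le3R\}$ is weakly compact. Define $g_j(V)$ as in Theorem 1. The numbers $g_0(V),\dots,g_{k-2}(V)$ determine the moments in (8). By compactness, for all small $\delta>0$, any two members of $\mathcal V_R$ whose first $k-1$ coefficients differ by at most $2\delta$ have $\Psi$-values with gap at most $\varepsilon'$.

Take $n=\lceil C_\delta L^{k-2}\rceil$, where $C_\delta$ is large and does not depend on $L$. By (11), with probability at least $0.9$ we have $|\widehat\sigma^2/\sigma^2-1|\le\delta$ and, if $\sigma^2\le3RL$, also
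$$|\widehat g_j/L-g_j(V_F)|\le\delta\quad(0\le j\le k-2). \tag{17}$$
Work on this event, with $\delta$ small and $L$ large.

If $\widehat\sigma^2>2RL$, output $\widehat\sigma\sqrt{2L}$. Then $|V_F|\ge R$, and by (16) the relative error is below $\varepsilon$.

Otherwise $V_F\in\mathcal V_R$. Let $x$ and $y$ be the least and greatest values of $\Psi$ over the members of $\mathcal V_R$ that satisfy (17) in place of $V_F$. Output $2Lxy/(x+y)$. The harmonic mean $2xy/(x+y)$ approximates every point of $[x,y]$ with relative error at most $\operatorname{gap}(x,y)\le\varepsilon'$. Again (16) gives precision $\varepsilon$.

**Part (ii).** Choose $V_0,V_1$ admissible in (8) with gap greater than $\varepsilon$. We turn them into Bernoulli blocks whose first $k$ moments agree exactly.

For each integer $M$, choose finite lists $Q_0,Q_1$ of numbers in $(0,1)$ such that the measure placing mass $q(1-q)/M$ at each entry $q$ of $Q_i$ converges weakly to $V_i$ as $M\to\infty$. Such lists are obtained by approximating $V_i$ with finitely supported measures on $(0,1)$, rounding multiplicities, and diagonalizing.

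Append 1's to one list until the sums of the two lists differ by at most 1. This does not change the measures. Since $q^j-q^{j+1}=q(1-q)q^{j-1}$, the moment condition implies that the power sums of orders $1,\dots,k$ differ by $o(M)$.

Fix $\delta>0$ and distinct $x_1,\dots,x_k\in(0,1)$. Append $\lfloor\delta M\rfloor$ copies of each $x_l$ to both lists. The map $x\mapsto(\sum_lx_l^j)_{j=1}^k$ has a nonsingular Jacobian, by the Vandermonde determinant. By the inverse function theorem, moving the $x_l$ in one list by $o(1)$ makes the first $k$ power sums equal for large $M$.

Let $U_i$ be the Bernoulli sum with parameters $Q_i$, and let $d$ be the length of the longer list. By Newton's identities, the generating functions $\prod_{q\in Q_i}[1+q(u-1)]$ differ by a multiple of $(u-1)^{k+1}$. Thus $\lambda_0=\dots=\lambda_k=0$ in Lemma 3. The supports of $U_0$ and $U_1$ are integer intervals, one of them starts at 0, and the means agree. Together they therefore cover $\{0,\dots,d\}$, so some $\gamma>0$ is available.

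Form $F_0,F_1$ with $B=\lceil L/M\rceil$ and $N=\lceil\delta L\rceil$. Letting $L\to\infty$ and then $M\to\infty$, we get $V_{F_i}\to V_i+\delta W$. Here $W$ is the fixed nonzero measure contributed by the $x_l$ and the fair obligors, so $I_{V_i+\delta W}(\theta)>1$.

Choose $\delta$ small and then $M$ large. For all large $L$, both portfolios satisfy Assumption 1, and (16) gives $\operatorname{gap}(\eta_0,\eta_1)>\varepsilon$. As $d$, $\gamma$, and the $\lambda_j$ do not depend on $L$, Lemma 3 gives $n^*=\Omega(N^{k+1}/B^2)=\Omega(L^{k-1})$.

**Order of $\varepsilon_k$.** Theorem 2(i) attains precision $C\rho^k/k$ with $O(L^{k-2})$ runs, so part (ii) forces $\varepsilon_k\le C\rho^k/k$. By Theorem 2(ii) with index $k+1$, precision $c\rho^{k+1}/(k+1)$ needs $\Omega(L^{k-1})$ runs. Part (i) then forces $\varepsilon_k\ge c\rho^{k+1}/(k+1)$. $\square$

## E: Proof of Theorem 4

For the upper bound, take $k=\lceil\ln L/\ln(1/\rho)\rceil$ and $n=\lceil(CL)^k\rceil$. As in Appendix C, with probability at least $0.9$ we have $\theta_\star\le\widehat\theta$ and $v\widehat\theta^{\,2}\le CL$. Then (11) and (12) give
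$$|\widehat K(s)-K(s)|+s|\bar Y-\mu|\le C\qquad(0\le s\le\widehat\theta\,).$$
By Chernoff's bound, $\eta\le K'(\theta_\star)$. So each $y\in[\mu,\xi]$ equals $\mu+K'(t)$ for some $t\in[0,\theta_\star]$, and $I(t)=\max_{0\le s\le\widehat\theta}[s(y-\mu)-K(s)]$. The statistic
$$\widehat I(y)=\max_{0\le s\le\widehat\theta}\,[s(y-\bar Y)-\widehat K(s)]$$
is nonnegative and within $C$ of $I(t)$. By (10), $e^{-\widehat I(y)}(1+\widehat I(y))^{-1/2}$ is within a constant factor of $P(Y>y)$.

For the lower bound, fix a large number $R$, and let $k$ be the largest integer with $L\rho^k/k\ge R$. Then $k\sim\ln L/\ln(1/\rho)$. Consider the two portfolios of Appendix C, which have the same mean. The monotonicity of $\psi_1(\ell)/\ell$ gives $\psi_1(L_0-x)\ge\psi_1(L_0)-Cx$. With (15) and Lemma 1, this shows that $\eta_0\le\psi_1(L_0-cR)$ and $\eta_0\le\eta_1$.

The point $y=\xi_0$ thus lies in $[\mu,\xi_i]$ for both portfolios. Its tail probability is at most $e^{-L}$ under $F_0$ and, by (10), at least $e^{-L+cR-C}$ under $F_1$. For large $R$ the ratio exceeds $A^2$, so the estimator identifies the portfolio. By (14), $\ln n\ge(k-2)\ln(L/k)-Ck$, which has the stated asymptotic value. $\square$

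## F: Proof of Theorem 5

Constants here may depend on all the fixed quantities in the theorem other than $k$.

**Part (i).** The function $K$ is analytic on $\mathcal D$, with $K(0)=0$ and $\operatorname{Re}K\le Am$. By the Borel–Carathéodory inequality, applied to $K\circ\phi^{-1}$, we have $|K'|+|K''|\le Cm$ on
$$\mathcal D_1=\{z:|\phi(z)|<\phi(\theta)/\bar\rho\}.$$
The conformal map of $\mathcal D_1$ is $\phi_1=\bar\rho\,\phi/\phi(\theta)$, and $\phi_1(\theta)=\bar\rho$. Since $K'(0)=0$, the Schwarz lemma gives $|K'(1-\phi_1^2)/(2\phi_1)|\le Cm$. Thus (4) holds on $\mathcal D_1$ with $v=Cm$.

Build $\widehat K$ from $\phi_1$, and output $\min_{0<t\le\theta}[\widehat K(t)+L]/t$. By Lemma 2, some $n=O(m^{k-2})$ makes this differ from $\psi(L)$ by at most $Cm\bar\rho^{\,k}$ with probability at least $0.9$. Since $\psi(L)\ge\beta m/\theta$, it remains to show that $\eta/\psi(L)\to1$.

Chernoff's bound gives $\eta\le\psi(L)$. For $0<t\le\theta$, Chebyshev's inequality under the twisted law gives
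$$P\big(Y-\mu>K'(t)-C\sqrt m\big)\ge\tfrac12e^{-I(t)-C\theta\sqrt m}.$$
Choose $t$ with $I(t)=L-C_1\sqrt m$, where $C_1$ is large enough that the right side exceeds $e^{-L}$. Then
$$\eta\ge\psi(L-C_1\sqrt m)-C\sqrt m\ge(1-O(m^{-1/2}))\,\psi(L).$$

**Part (ii).** The summands' moment generating function is analytic near $[0,\theta_\star]$ and positive on that interval. It is therefore bounded and nonzero on a thin rectangle $\mathcal D\supset[0,\theta_\star]$ centered at $\theta_\star/2$. Taking $m$th powers verifies Assumption 2.

Under the twist $\theta_\star$, the centered CGF of $-Y$ is
$$K_-(z)=K(\theta_\star-z)-K(\theta_\star)+zK'(\theta_\star).$$
This is $m$ times a fixed analytic function on $\mathcal D$, so it satisfies (4) on $\mathcal D_1$ with $v=Cm$. Also $K_-'(\theta_\star)=K'(\theta_\star)=\psi(L)$. Apply (6) to the negated outputs, and report $\widehat K'(\theta_\star)$. The first bound in (12) and the limit $\eta/\psi(L)\to1$ give the result. $\square$

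## G: Proof of Theorem 6

Let $F_0$ consist of $N\asymp L$ fair obligors with loading 0, enough to ensure $I(\theta)\ge L$. Then $\eta_0\le N/2$, and $\eta_0>0$ by Lemma 1.

Define $z_0$ by $P(Z>z_0)=3e^{-L}$. Form $F_1$ by adding $8N$ obligors with loading $a$ and threshold $az_0$. Each has default probability $q=1-\Phi(az_0)=e^{-(a^2+o(1))L}$. The condition $I(\theta)\ge L$ persists, because $I$ is nonnegative and additive over independent sums.

Given $Z>z_0$, at least $4N$ of the new obligors default with probability at least $1/2$. Hence $\xi_1\ge4N$, and $\eta_1\ge4N-N/2-8Nq\ge3N$ for large $L$. Thus $\operatorname{gap}(\eta_0,\eta_1)>1/2$.

The two samples can be coupled to agree unless a new obligor defaults in some run, which has probability at most $8nNq$. Identification therefore requires $8nNq\ge0.8$, so $n\ge e^{(a^2-o(1))L}$. $\square$
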